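# Exact Model-Size Thresholds for Clean Generalization and Robust Overfitting from Two Views: Lossy Compression and Occam's Razor

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks are robust on their training set and accurate on clean test data, but not robust on test data. Li and Li (2025) named this *clean generalization and robust overfitting (CGRO)* and linked it to model size through a worst-case construction. We determine which model sizes force it on standard random data, for every architecture and every learning algorithm.

*First*, for Gaussian mixtures with arbitrary covariances, we find the largest $\ell_2$ radius that a model with a given number of bits can attain in three tasks: fitting the sample, representing a known distribution, and generalizing from the sample. Each radius is given, with its sharp constant, by a rate–distortion function. Robust overfitting is therefore unavoidable in an explicit window of sizes, which can extend polynomially beyond the size of a robust classifier.

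*Second*, we consider two separated clusters with label noise, at any polynomial sample size. The network with the shortest description that robustly fits the sample has exponentially small clean test error and robust test error at least $1/2-o(1)$, although a single neuron is perfectly robust. The proofs use the Blaschke–Santaló inequality and a new second-order isoperimetric theorem on the sphere.

## 1. Introduction

Networks that classify natural data well can be fooled by small perturbations (Szegedy et al., 2014). The standard remedy is adversarial training (Madry et al., 2018). It brings the robust training error close to zero and keeps the clean test error low, yet the robust test error stays high (Rice et al., 2020).

Li and Li (2025) explain this by capacity. Robustly memorizing $N$ points in $\mathbb R^D$ takes $\tilde O(ND)$ parameters, whereas a robust classifier may need $\exp(\Omega(D))$. This explanation leaves two things open.

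*First*, the exponential bound concerns a distribution built to be incompressible, and says nothing when a small robust classifier exists. The law of robustness (Bubeck and Sellke, 2021) does apply to natural distributions. However, it bounds the cost of fitting the sample, and only up to unspecified factors.

*Second*, the existence of a small CGRO classifier does not show that a search for a small robust fit must return one. In particular, it does not explain why clean accuracy survives. We therefore ask:

> *At exactly which model sizes is CGRO unavoidable, and why does the smallest robust fit exhibit it?*

Our contributions are as follows.

- In Section 4, we compute the sharp size thresholds for robust fitting, robust representation and robust generalization on Gaussian mixtures (Theorem 4.3). Between the first and the last, CGRO is attainable and no learner generalizes robustly (Corollary 4.4).
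- In Section 5, we show that under label noise *every* sufficiently small robust interpolator is a CGRO classifier, and that such interpolators exist (Theorem 5.2). Occam's razor alone therefore produces both halves of the phenomenon (Corollary 5.3).
- The second result rests on a refinement of Lévy's isoperimetric inequality for sets that spread over many directions (Theorem 5.5).

## 2. Additional Related Work

**Laws of Robustness.** Bubeck, Li and Nagaraj (2021) conjectured that smooth interpolation needs overparameterization, and Bubeck and Sellke (2021) proved this for polynomially bounded weights. Later work treats arbitrary weights (Shmalo, 2026), discontinuous classifiers (von Berg et al., 2026) and robust memorization (More et al., 2026). Our Lemma B.1 is a form of this law with the optimal constant.

**Samples and Information.** Schmidt et al. (2018) showed that robustness can require more data in a Gaussian model. Distribution-free robust learning has the usual VC rates if ensembles are allowed (Montasser, 2026; Hanneke and Shaeiri, 2026). Closest to Section 4, Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) show that *clean* accuracy on clustered data can require storing sample noise. The latter also show that the amount decreases with the sample size. The idea of that trade-off is theirs. We determine its exact robust form and compare it with the cost of fitting.

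**Interpolating Label Noise.** Without an adversary, shortest-description interpolation overfits in a tempered way rather than benignly (Manoj and Srebro, 2023). Paleka and Sanyal (2023) show that fitting noise forces adversarial risk once the sample covers the support, which typically takes exponentially many points. Section 5 needs only polynomially many. Its leading rate also appears as the identification rate of Ingber, Courtade and Weissman (2015), where one point is compressed and the other is not. In our problem the description may depend jointly on all points of both labels.

## 3. Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure and $\sigma$ for the uniform probability measure on a unit sphere. Relative entropy, mutual information, differential entropy and quadratic Wasserstein distance are $\mathrm{KL}$, $I$, $H$ and $W_2$. Logarithms are natural.

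The support function of a set $A$ is $h_A(z)=\sup_{x\in A}\langle x,z\rangle$. The *cap of height $b$ about* a unit vector $u$ is $\{x\in\mathbb S^{D-1}:\langle x,u\rangle\ge b\}$. Asymptotics refer to $D\to\infty$, and "w.h.p." means with probability $1-o(1)$.

### 3.2 Problem Setup

A classifier is a Borel map $f:\mathbb R^D\to\{\pm1\}$. A network classifies by its sign.

**Definition 3.1 (Errors).** The classifier $f$ is *$\delta$-robust at* $(x,y)$ if $f(x')=y$ whenever $|x'-x|\le\delta$. The robust test error $\mathcal L^\delta_{\mathcal D}(f)$ is the probability that this fails under the distribution $\mathcal D$. The robust training error $\mathcal L^\delta_{\mathcal S}(f)$ is the fraction of the sample $\mathcal S$ on which it fails. The clean test error is $\mathcal L_{\mathcal D}=\mathcal L^0_{\mathcal D}$. A *robust interpolator* has $\mathcal L^\delta_{\mathcal S}(f)=0$.

**Definition 3.2 (CGRO; Li and Li, 2025).** A CGRO classifier has $\mathcal L_{\mathcal D}(f)=o(1)$, $\mathcal L^\delta_{\mathcal S}(f)=o(1)$ and $\mathcal L^\delta_{\mathcal D}(f)=\Omega(1)$.

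**Definition 3.3 (Model Size).** A *class of size $B$* is a set of at most $e^B$ classifiers, fixed before any data are drawn. A *learner of size $B$* is any randomized rule with values in such a class.

For example, an architecture with $P$ weights of $b$ bits each has size at most $bP\log2$.

## 4. CGRO from the View of Lossy Compression

### 4.1 Data Setting

**Definition 4.1 (Gaussian Mixture).** Let $\Sigma,\Gamma\succ0$ satisfy $\operatorname{tr}(\Sigma+\Gamma)=1$, and put $\Lambda=\|\Sigma+\Gamma\|_{\rm op}$. There are $K$ clusters with fixed labels $y_c$, half of each sign, and independent centers $\mu_c\sim\mathcal N(0,\Sigma)$. A point of cluster $c$ has law $\mathcal N(\mu_c,\Gamma)$ and label $y_c$. The distribution $\mathcal D$ picks a cluster uniformly. The sample has $m$ independent points $X_{c,1},\dots,X_{c,m}$ from each cluster, so $N=Km$.

Learners know $\Sigma$, $\Gamma$ and the cluster of each training point. Expectations include the draw of the centers.

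**Definition 4.2 (Explained Variance).** For a covariance $C$ with eigenvalues $\lambda_j$ and a rate $R>0$, let
$$V(C,R)=\sum_{\lambda_j>\theta}(\lambda_j-\theta),\qquad\text{where $\theta$ solves}\quad \frac12\sum_{\lambda_j>\theta}\log\frac{\lambda_j}{\theta}=R .$$

This is $\operatorname{tr}C$ minus Shannon's distortion–rate function of $\mathcal N(0,C)$. We attach one covariance to each of three tasks.

| Task $t$ | The learner sees | $\mathrm{err}_t$ | $C_t$ |
|---|---|---|---|
| fit | $\mathcal S$ | $\mathcal L^\delta_{\mathcal S}$ | covariance of $(X_{c,1},\dots,X_{c,m})/\sqrt m$ |
| rep | the true centers | $\mathcal L^\delta_{\mathcal D}$ | $\Sigma$ |
| gen | $\mathcal S$ | $\mathcal L^\delta_{\mathcal D}$ | $\Sigma(\Sigma+\Gamma/m)^{-1}\Sigma$ |

### 4.2 Main Results

**Theorem 4.3 (Exact Size–Radius Law).** *For each task $t$, let*
$$\delta_t(B)=\sqrt{V(C_t,B/K)/2}.$$

1. *For all values of the parameters, every learner of size $B$ satisfies*
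$$\mathbb E\,\mathrm{err}_t\ \ge\ \frac12-\frac{\sqrt{\delta_t(B)^2+1/K}}{2\delta}.$$
2. *Suppose $\delta^2/(\Lambda\log N)\to\infty$ and $\delta_t(B)\ge(1+\kappa)\delta$ for a fixed $\kappa>0$. Then some learner of size $B$ has $\mathbb E\,\mathrm{err}_t=o(1)$. It outputs ReLU networks with $O(N)$ neurons.*

Thus $\delta_t(B)$ is the sharp threshold radius whenever $\delta^2\gg 1/K+\Lambda\log N$.

**Proof Sketch.** In each task, the average margin on a cluster is a $1$-Lipschitz function of one vector with law $\mathcal N(0,C_t)$. Given the model, the laws of these vectors for the two labels must be $2\delta$ apart in $W_2$. The transport form of the Blaschke–Santaló inequality bounds this distance by the information in the model. Conversely, we quantize each vector and use its codeword as first-layer weights. See Appendix B. $\square$

Now take $\Sigma=\tau I/D$ and $\Gamma=(1-\tau)I/D$, and put
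$$\rho=\frac{m\tau}{m\tau+1-\tau},\qquad p=\frac{2\delta^2}{\tau}.$$
Here $\rho$ is the fraction of the variance of a cluster's sample mean that is signal. For $p<\rho$, the three size thresholds are
$$\underbrace{\frac{KD}2\log\frac1{1-\rho p}}_{B_{\rm fit}}\ <\ \underbrace{\frac{KD}2\log\frac1{1-p}}_{B_{\rm rep}}\ <\ \underbrace{\frac{KD}2\log\frac1{1-p/\rho}}_{B_{\rm gen}} .$$

**Corollary 4.4 (The CGRO Window).** *Assume $p\le\rho/2$, $K\delta^2\to\infty$ and $\rho^2\delta^2D/\log N\to\infty$. Fix $\kappa\in(0,1)$. All errors below are in expectation.*

1. *If $B\le(1-\kappa)B_{\rm fit}$, every learner of size $B$ has robust training error $\Omega(1)$.*
2. *If $(1+\kappa)B_{\rm fit}\le B\le(1-\kappa)B_{\rm gen}$, some learner of size $B$ has robust training error and clean test error $o(1)$. Every learner of size $B$ has robust test error $\Omega(1)$, and at least $1/2-o(1)$ if $B=o(B_{\rm gen})$.*
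3. *If $B\ge(1+\kappa)B_{\rm gen}$, some learner of size $B$ has robust test error $o(1)$.*

**Remark 4.5.** The window contains $B_{\rm rep}$. Robust overfitting can thus be unavoidable even when a much smaller robust classifier exists and the sample suffices for robust learning. For example, $m=1$, $N=D$, $\tau=D^{-1/5}$ and $\delta=\tau/2$ give
$$B_{\rm fit}=\Theta(ND^{3/5}),\qquad B_{\rm rep}=\Theta(ND^{4/5}),\qquad B_{\rm gen}=\Theta(ND).$$
A learner cannot tell a center from the noise in its sample mean, so it must spend bits on both. Bits spent on noise increase the training margin but not the test margin. When $p\ll\rho\ll1$, we have $B_{\rm gen}\sim KD\delta^2/(m\tau^2)$, so doubling the data halves the required size.

## 5. CGRO from the View of Occam's Razor

In Section 4, robust generalization is expensive for every learner. We now turn to a task where it is free, so that any failure is caused by fitting.

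### 5.1 Data Setting

**Definition 5.1 (Noisy Clusters).** Fix $\delta\in(0,1/\sqrt2)$, $\varepsilon\in(0,1/2)$ and $\alpha>0$. Under $\mathcal D$, the label $y$ is uniform and $X=2ye_1+\xi$ with $\xi\sim\sigma$. The sample has $n$ independent points from each cluster, where $N=2n=D^{\alpha+o(1)}$. In each cluster, $k=\lfloor\varepsilon n\rfloor$ labels, chosen independently of the points, are flipped. Test labels are not flipped.

The classifier $\operatorname{sgn}(x_1)$ has robust test error zero. Put $s=1-2\delta^2$ and $a=\sqrt{1-s^2}$. For $\beta\ge0$, define
$$B_\beta=2k\Big(D\log\frac1s+\frac as\sqrt{2\beta D\log D}\Big).$$

### 5.2 Main Results

**Theorem 5.2 (Small Robust Interpolators Are CGRO Classifiers).** *Let $\mathcal F$ be any class of size $B$, and fix $\kappa,\beta>0$. The following hold w.h.p.*

1. *If $B\le(1-\kappa)B_0$, then $\mathcal F$ contains no robust interpolator.*
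2. *If $B\le B_0+\frac14(1-2\varepsilon)\delta^2ND$, every robust interpolator in $\mathcal F$ has clean test error $e^{-\Omega(D)}$.*
3. *If $B\le B_\beta$ and $\beta<\alpha$, every robust interpolator in $\mathcal F$ has robust test error at least $1/2-o(1)$.*

*Conversely:*

4. *If $\beta>\max\{\alpha-\frac12,0\}$, some class of ReLU networks of size $B_\beta$ contains a robust interpolator w.h.p. If $\beta>\alpha$, some such class w.h.p. contains one with robust test error $o(1)$.*

**Corollary 5.3 (Occam's Razor Causes CGRO).** *Let $\delta$ be rational. Among ReLU networks with rational weights that robustly interpolate $\mathcal S$, let $\hat f$ have the least Kolmogorov complexity. Then w.h.p.*
$$\mathcal L^\delta_{\mathcal S}(\hat f)=0,\qquad \mathcal L_{\mathcal D}(\hat f)\le e^{-\Omega(D)},\qquad \mathcal L^\delta_{\mathcal D}(\hat f)\ge\tfrac12-o(1).$$

**Remark 5.4.** No polynomial amount of data removes this effect. It is, however, tied to the training radius. The window is a second-order term of the size, and the proof of part 2 shows that $\hat f$ generalizes robustly at radius $\delta-o(1)$. In Section 4, by contrast, the radius can shrink by a polynomial factor.

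### 5.3 Analysis

A model memorizes a mislabeled point by reserving a region around it. That region must stay $2\delta$ away from the correctly labeled *training* points. Describing it precisely enough to avoid *test* points as well costs extra bits. It is cheaper to use a slightly larger region that happens to miss the sample.

To rule out cleverer encodings, we need an isoperimetric statement. Fix $c>0$, and call $A\subset\mathbb S^{D-1}$ *admissible* if $\sigma\{z:h_A(z)\le s\}\ge c$. This says that a fraction $c$ of the sphere is at distance at least $2\delta$ from $A$. Lévy's inequality gives $\sigma(A)\le s^De^{O(\sqrt D)}$. That is tight for a cap, but a cap of constant height cannot hold many random points.

**Theorem 5.5 (Second-Order Isoperimetry).** *For every $\kappa\in(0,1)$ there is $\kappa'>0$ with the following property. Let $M=D^{\alpha+o(1)}$, and let $D$ be large. For every admissible $A$, there are at most $M$ caps of height $\kappa'$ outside which $A$ has measure at most*
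$$s^D\exp\Big(-(1-\kappa)\frac as\sqrt{2D\log M}\Big).$$

The proof, in Appendix C, has three phases.

**Phase I.** Observing a random point of a nearly extremal set through a weak Gaussian channel reveals a cap of height almost $a$. This cap holds an $e^{-O(D^{0.6})}$ fraction of the set (Lemma C.3).

**Phase II.** Many such caps would push $h_A$ above $s$. Hence some cap holds an $e^{-D^{0.4}}$ fraction, a loss that is negligible at second order (Lemma C.4).

**Phase III.** If the theorem failed, we could remove these caps one at a time and find $M$ nearly orthogonal directions. Together they raise $h_A$ by about $a\sqrt{2\log M/D}$, which contradicts admissibility.

## 6. Conclusion

On Gaussian mixtures, robust fitting, representation and generalization are lossy compression problems for three different sources. CGRO fills the gap between the first and the last. Under label noise, a preference for short descriptions forces both clean generalization and robust overfitting.

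These results concern $\ell_2$ perturbations and measure size in bits. The lower bounds hold for every algorithm. The constructions use fixed codebooks and are not computationally efficient. Whether gradient-based training attains the thresholds remains open.

## Appendix A. Preliminary Lemmas

The first lemma is the transport form of the Blaschke–Santaló inequality.

**Lemma A.1 (Fathi, 2018).** *If $\nu,\nu'$ are probability measures on $\mathbb R^d$ and one of them has mean zero, then $W_2^2(\nu,\nu')\le2\,\mathrm{KL}(\nu\|\gamma)+2\,\mathrm{KL}(\nu'\|\gamma)$.*

For a random vector $X\in\mathbb R^D$, write $\mathsf e(X|Z)=e^{H(X|Z)/D}/\sqrt{2\pi e}$. If $\mathbb E|X|^2=D$, then
$$\mathsf e(X|Z)=\exp\big(-[\mathrm{KL}(X\|\gamma)+I(X;Z)]/D\big).$$

**Lemma A.2.** *Suppose $X,Y$ have finite second moments and $H(X|Z)$, $H(Y)$ are finite. Then $Y$ can be coupled with $(X,Z)$ so that $Y$ is independent of $Z$ and*
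$$\mathbb E\langle X,Y-\mathbb EY\rangle\ge D\,\mathsf e(X|Z)\,\mathsf e(Y).$$

*Proof.* Put $X'=X/\mathsf e(X|Z)$ and $Y'=(Y-\mathbb EY)/\mathsf e(Y)$. The law of $X'$ given $Z$ has average divergence $(\mathbb E|X'|^2-D)/2$ from $\gamma$. The law of $Y'$ has divergence $(\mathbb E|Y'|^2-D)/2$. Couple them optimally for each value of $Z$. Lemma A.1 gives $\mathbb E|X'-Y'|^2\le\mathbb E|X'|^2+\mathbb E|Y'|^2-2D$, so $\mathbb E\langle X',Y'\rangle\ge D$. $\square$

**Lemma A.3 (Innovations Theorem and Duncan's Formula; Kailath, 1968; Duncan, 1970).** *Let $X$ be square integrable, let $W$ be an independent Brownian motion, and set $Z_t=t\sqrt\eta X+W_t$ on $[0,1]$. Put $\hat X_t=\mathbb E[X\mid Z_{\le t}]$. Then*
$$Z_1-\sqrt\eta\int_0^1\hat X_t\,dt\sim\gamma,\qquad I(X;Z)=\frac\eta2\int_0^1\mathbb E|X-\hat X_t|^2dt .$$

**Lemma A.4.** *The following hold on $\mathbb S^{d-1}$.*

*(a) A cap of height $b\ge0$ has measure at most $\frac12(1-b^2)^{(d-1)/2}$.*

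*(b) Let $\sigma(Q)=q^{d-1}>0$ and $0\le\psi\le\pi/2$. With probability at least $1-e^{-(d-1)\psi^2/2}$, a point $z\sim\sigma$ satisfies $h_Q(z)\ge q-\psi\sqrt{1-q^2}-\psi^2/2$.*

*Proof.* The variable $1-z_1^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. This gives (a).

By (a), $Q$ is at least as large as a cap of angular radius $\arcsin q$. Lévy's isoperimetric inequality says that caps have the smallest neighborhoods among sets of a given measure. Hence the $(\arccos q+\psi)$-neighborhood of $Q$ has measure at least $1-\frac12\cos^{d-1}\psi$. On that neighborhood $h_Q\ge\cos(\arccos q+\psi)$, which gives (b). $\square$

We also use a standard consequence of data processing. For probability measures $P,Q$ and an event $E$,
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2.\tag{A.1}$$

## Appendix B. Proofs for Section 4

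### B.1 Lower Bound

**Lemma B.1 (Sharp Law of Robustness).** *Let $\xi_1,\dots,\xi_K$ be independent with law $\mathcal N_C=\mathcal N(0,C)$, where $C\succ0$. Let $f$ be a random variable with at most $e^B$ values, and let $\phi_f$ be $1$-Lipschitz for each value. Then*
$$\mathbb E\,\frac1K\sum_cy_c\phi_f(\xi_c)\le\sqrt{\frac{V(C,B/K)}2+\frac{\operatorname{tr}C}K}.$$

*Proof.* Put $R=B/K$, and take $V$ and $\theta$ from Definition 4.2. Let $\nu_\pm$ be the average, over clusters with $y_c=\pm1$, of the conditional law of $\xi_c$ given $f$. The left side equals
$$\tfrac12\mathbb E\int\phi_f\,d(\nu_+-\nu_-)\le\tfrac12\sqrt{\mathbb EW_2^2(\nu_+,\nu_-)}.$$
By convexity of KL and independence of the $\xi_c$,
$$\sum_\pm\mathbb E\,\mathrm{KL}(\nu_\pm\|\mathcal N_C)\le\frac2K\sum_cI(f;\xi_c)\le\frac2KI(f;\xi_1,\dots,\xi_K)\le2R .$$

Let $C'$ be $C$ with each eigenvalue $\lambda_j$ replaced by $\min(\lambda_j,\theta)$. Then
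$$\mathrm{KL}(\mathcal N_C\|\mathcal N_{C'})=\frac12\sum_{\lambda_j>\theta}\Big(\frac{\lambda_j}\theta-1-\log\frac{\lambda_j}\theta\Big)=\frac V{2\theta}-R .$$
Since $\mathbb E\nu_\pm=\mathcal N_C$, changing the reference measure to $\mathcal N_{C'}$ adds exactly this amount to each expected divergence. Therefore $\sum_\pm\mathbb E\,\mathrm{KL}(\nu_\pm\|\mathcal N_{C'})\le V/\theta$.

Let $m_\pm$ be the means of $\nu_\pm$, and let $\bar\nu_\pm$ be their centered translates. Centering does not increase the divergence from a centered Gaussian. Apply Lemma A.1 after the map $(C')^{-1/2}$, and use $\|C'\|_{\rm op}\le\theta$. This gives $\mathbb EW_2^2(\bar\nu_+,\bar\nu_-)\le2V$.

Finally, $W_2^2(\nu_+,\nu_-)=W_2^2(\bar\nu_+,\bar\nu_-)+|m_+-m_-|^2$. By Jensen's inequality,
$$\mathbb E|m_+-m_-|^2\le\mathbb E\Big|\frac2K\sum_cy_c\xi_c\Big|^2=\frac{4\operatorname{tr}C}K .\qquad\square$$

**Proof of Theorem 4.3(1).** Let $A_\pm$ be the set of $x$ such that $f$ is $\delta$-robust at $(x,\pm1)$. These sets are at least $2\delta$ apart. The function $g(x)=\min\{\operatorname{dist}(x,A_-),2\delta\}-\delta$ is $1$-Lipschitz, is bounded by $\delta$ in absolute value, and equals $\pm\delta$ on $A_\pm$. So the average of $yg(x)$ over the evaluated points is at least $\delta(1-2\,\mathrm{err}_t)$.

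We write the expectation of this average in the form of Lemma B.1.

- *Fit.* Take $\xi_c=(X_{c,1},\dots,X_{c,m})/\sqrt m$ and $\phi_f(z_1,\dots,z_m)=\frac1m\sum_ig(\sqrt m\,z_i)$. This function is $1$-Lipschitz by Cauchy–Schwarz.
- *Rep.* Take $\xi_c=\mu_c$ and $\phi_f(z)=\mathbb E_Z\,g(z+Z)$ with $Z\sim\mathcal N(0,\Gamma)$.
- *Gen.* Take $\xi_c=\mathbb E[\mu_c|\mathcal S]=\Sigma(\Sigma+\Gamma/m)^{-1}\bar X_c$, where $\bar X_c$ is the sample mean of cluster $c$. Given $\mathcal S$ and $f$, a test point of that cluster is $\xi_c+Z$ with $Z\sim\mathcal N(0,\Sigma-C_{\rm gen}+\Gamma)$. Take $\phi_f(z)=\mathbb E_Z\,g(z+Z)$.

In each case the $\xi_c$ are independent with law $\mathcal N(0,C_t)$, and $\operatorname{tr}C_t\le1$. Hence $\delta(1-2\,\mathbb E\,\mathrm{err}_t)\le\sqrt{\delta_t(B)^2+1/K}$. $\square$

### B.2 Upper Bound

**Proof of Theorem 4.3(2).** Keep the vectors $\xi_c$ above. Put $C=C_t$, $R=B/K$, $R'=R/(1+\kappa)$ and $V=V(C,R')$. Let $\theta$ and $C'$ now correspond to $R'$.

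The function $V(C,\cdot)$ vanishes at $0$ and is concave, since its derivative is $2\theta$. So $V\ge2(1+\kappa)\delta^2\gg\Lambda\log N$. Since $\|C\|_{\rm op}\le\Lambda$, we also have $V\le2\Lambda R'$. Therefore $R'\to\infty$.

*Quantization.* Write $\xi_c=v+e$ with independent $v\sim\mathcal N(0,C-C')$ and $e\sim\mathcal N(0,C')$. Here $v$ is generated from $\xi_c$ with fresh randomness. The information density $\iota=\log(dP_{v|\xi_c}/dP_v)$ has mean $R'$ and variance $\sum_{\lambda_j>\theta}(1-\theta/\lambda_j)\le2R'$. Thus $\iota\le T:=R'+R'^{2/3}$ w.h.p.

We simulate $v$ by standard rejection sampling. Give each cluster an independent codebook, consisting of $0$ and $\lfloor e^R\rfloor-1$ draws from $P_v$. Accept each draw with probability $e^{\iota-T}\mathbf 1\{\iota\le T\}$. Select the first accepted draw, or $0$ if there is none.

Given $\xi_c$, each draw is accepted with probability $e^{-T}\mathbb P(\iota\le T|\xi_c)$. An accepted draw has law $P_{v|\xi_c}$ conditioned on $\iota\le T$. As $e^{R-T}\to\infty$, the selected codeword can be coupled to equal $v$ w.h.p.

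*The network.* In the fit task, split $\sqrt m$ times the codeword into $m$ weight vectors, one for each training point. In the other tasks, the codeword is a single weight vector.

Each weight vector $w$ obtained from $v$ is Gaussian with covariance at most $\Lambda I$ and $\mathbb E|w|^2=V$. In the fit task this uses the symmetry between blocks. Choose $\zeta\to0$ with $\zeta^2V\gg\Lambda\log N$. By Gaussian concentration, w.h.p. all weight vectors of a given cluster have norm in $(1\pm\zeta)\sqrt V$. Replace any codeword violating this by $0$, and output the sign of
$$\max_{w\text{ from a positive cluster}}\langle w,x\rangle-\max_{w\text{ from a negative cluster}}\langle w,x\rangle .$$
This is a ReLU network with $O(N)$ neurons. For fixed codebooks there are at most $e^B$ possible outputs.

*The margin.* Let $X$ be an evaluated point and let $w$ be its own weight vector, obtained from $v$. In all three tasks,
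$$X=bw+Z\quad\text{with } b=1,\tag{B.1}$$
where $Z$ is a centered Gaussian, independent of $w$, with covariance at most $\Lambda I$.

Every weight vector $w'$ of another cluster is independent of $(w,X)$ and has norm at most $(1+\zeta)\sqrt V$. By Gaussian tails and a union bound, w.h.p. the following hold for all $w'$:
$$\langle w,X\rangle\ge(1-o(1))bV,\qquad|\langle w',X\rangle|+|\langle w',w\rangle|=o(V).$$
Consequently,
$$\frac{\langle w-w',X\rangle}{|w-w'|}\ge(1-o(1))\,b\sqrt{V/2}.\tag{B.2}$$
This exceeds $\delta$, so the network is $\delta$-robust at $X$. The error is therefore $o(1)$ on average over codebooks, and hence for some fixed codebooks. $\square$

**Proof of Corollary 4.4.** Here $C_{\rm rep}=\tau I/D$ and $C_{\rm gen}=\rho\tau I/D$. The matrix $C_{\rm fit}$ has $D$ eigenvalues equal to $\tau/(\rho D)$, and its other eigenvalues are $1-\rho$ times as large. With $x=1-e^{-2B/(KD)}$,
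$$\delta_{\rm rep}^2=\frac{\tau x}2,\qquad\delta_{\rm gen}^2=\frac{\rho\tau x}2,\qquad\delta_{\rm fit}^2=\frac{\tau x}{2\rho}\quad\text{(the last for $x\le\rho$)}.$$
Setting these equal to $\delta^2$ gives the three thresholds. At each of them $x\le1/2$, so multiplying $B$ by $1\pm\kappa$ multiplies $x$ by $1\pm\Omega(1)$. Theorem 4.3 now gives every claim except the existence claim in part 2.

For that claim, use the construction for the gen task with $R'=R/(1+\kappa/2)$. Then $V\ge(1+\Omega(1))\,2\rho^2\delta^2\gg\Lambda\log N$. By (B.2), test points are classified correctly w.h.p.

Since $\xi_c=\rho\bar X_c$ and $X_{c,i}-\bar X_c$ is independent of $\bar X_c$, training points satisfy (B.1) with $b=1/\rho$. By (B.2), their margin exceeds $\delta$ w.h.p. Fix codebooks for which the sum of the two expected errors is $o(1)$. $\square$

## Appendix C. Proofs for Section 5

In this appendix, $C$ denotes constants depending only on $\delta$. Asymptotic notation may depend on all fixed parameters, but is uniform over sets and classifiers. All sets that occur are universally measurable.

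### C.1 Proof of Theorem 5.5

Every nonempty admissible set $A$ satisfies
$$\sigma(A)\le s^De^{O(\sqrt D)},\qquad\mathbb E_{z\sim\sigma}h_A(z)\le s+O(D^{-1/2}).\tag{C.1}$$
The first bound is Lemma A.4(b) with $\psi$ a large multiple of $D^{-1/2}$. The second follows from Chebyshev's inequality, since the $1$-Lipschitz function $h_A$ has variance $O(1/D)$. Subsets of admissible sets are admissible.

For fixed $\kappa\in(0,a)$ and $0\le\Delta=o(D)$, call a unit vector $u$ a *$(\kappa,\Delta)$-center* of $A$ if
$$\sigma\{x\in A:\langle x,u\rangle\ge a-\kappa\}\ge s^De^{-\Delta}.$$
A center of a subset of $A$ is also a center of $A$.

**Lemma C.1.** *Let $u$ be a $(\kappa,\Delta)$-center of $A$.*

*(a) Every unit vector $w$ satisfies $h_A(w)\ge a\langle u,w\rangle-C\sqrt\kappa$.*

*(b) Let $0<\psi=o(1)$. With probability at least $1-2e^{-(D-2)\psi^2/2}$ over $z\sim\sigma$,*
$$h_A(z)\ge s+a\langle u,z\rangle-\frac{s\Delta}D-C\sqrt\kappa\,\psi-O\Big(\frac{\log D}D\Big).$$

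*Proof.* The density of $\langle x,u\rangle$ at $b$ is at most $\sqrt D\,\ell^{D-3}$, where $\ell=\sqrt{1-b^2}$. So for some $b\ge a-\kappa$, the slice
$$Q=\{x'\perp u:\ |x'|=1,\ bu+\ell x'\in A\}\subset\mathbb S^{D-2}$$
satisfies $\ell^{D-3}\sigma(Q)\ge s^De^{-\Delta}/\sqrt D$. In particular $\ell\ge s-o(1)$, so $|b-a|\le\kappa$. With $q=\sigma(Q)^{1/(D-2)}$, we obtain
$$\ell q\ge s-\frac{s\Delta}D-O\Big(\frac{\log D}D\Big).$$
Since $\ell^2\le s^2+2\kappa$, it follows that $1-q^2\le C\kappa$.

By Lemma A.4(a), $Q$ is not contained in any cap of height $\sqrt{1-q^2}$. So some $x'\in Q$ has $\langle x',w\rangle\ge-\sqrt{1-q^2}$. The point $bu+\ell x'$ proves (a).

For (b), write $z=z_1u+\sqrt{1-z_1^2}\,z'$ with $z'$ uniform on $\mathbb S^{D-2}$. By Lemma A.4, with the stated probability, $|z_1|\le\psi$ and $h_Q(z')\ge q-C\sqrt\kappa\,\psi-\psi^2/2$. Substitute these bounds into
$$h_A(z)\ge bz_1+\ell\sqrt{1-z_1^2}\,h_Q(z'),$$
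and use $\psi^2\le\sqrt\kappa\,\psi$. $\square$

The next lemma plays the role of the growth lemma for Gaussian suprema (Talagrand, 2014), with a sharp constant.

**Lemma C.2.** *Fix $r\in[0,1)$, and let $M\to\infty$ with $\log M=o(D)$. Suppose an admissible set has $M$ $(\kappa,\Delta)$-centers with pairwise inner products at most $r$. Then, for large $D$,*
$$s\Delta\ge\big(a\sqrt{1-r}-C\sqrt\kappa\big)\sqrt{2D\log M}.$$

*Proof.* Take $\psi=\sqrt{4\log M/D}$. W.h.p., Lemma C.1(b) holds for all $M$ centers $u_j$ at once.

For $g\sim\gamma$, the Sudakov–Fernique comparison with independent Gaussians gives
$$\mathbb E\max_j\langle u_j,g\rangle\ge(1-o(1))\sqrt{2(1-r)\log M}.$$
This maximum has variance at most $1$. Hence $z=g/|g|$ w.h.p. satisfies $\max_j\langle u_j,z\rangle\ge(1-o(1))\sqrt{2(1-r)\log M/D}$.

By admissibility, some $z$ lies in both events and has $h_A(z)\le s$. Apply Lemma C.1(b) at the maximizing center and rearrange. $\square$

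The use of a Gaussian channel in the next proof is inspired by the stability arguments of Eldan, Lehec and Shenfeld (2020) and Mikulincer (2021).

**Lemma C.3 (Phase I).** *Fix $\kappa\in(0,a)$. For large $D$, every admissible $A$ with $\sigma(A)\ge s^De^{-D^{0.55}}$ has a $(\kappa,D^{0.65})$-center.*

*Proof.* Let $\xi$ be uniform on $A$. Let $\chi$ be the norm of an independent standard Gaussian vector, and put $X=\chi\xi$. Then $\mathbb E|X|^2=D$ and $\mathrm{KL}(X\|\gamma)=\log(1/\sigma(A))$.

For $g\sim\gamma$, both $\chi$ and $h_A(g)$ have variance at most $1$. By (C.1), every coupling of $X$ with $g$ therefore satisfies
$$\mathbb E\langle X,g\rangle\le\mathbb E[\chi\,h_A(g)]\le\mathbb E\chi\;\mathbb Eh_A(g)+1\le sD+O(\sqrt D).\tag{C.2}$$

Run the channel of Lemma A.3 with $\eta=D^{-0.4}$. Put
$$q=\frac1D\int_0^1\mathbb E|X-\hat X_t|^2dt\le1,\qquad\text{so that}\quad I(X;Z)=\frac{\eta qD}2 .$$
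The vector $g_2=W_1+\sqrt\eta\int_0^1(X-\hat X_t)\,dt$ is standard Gaussian and is a function of the path $Z$. It satisfies $\mathbb E\langle X,g_2\rangle=\sqrt\eta\,qD$. Lemma A.2 supplies $g_1\sim\gamma$, independent of $Z$, with
$$\mathbb E\langle X,g_1\rangle\ge D\,\sigma(A)^{1/D}e^{-\eta q/2}.$$

Every combination $g_1\cos\omega+g_2\sin\omega$ is standard Gaussian. Optimize $\omega$ in (C.2), and use $\sigma(A)^{1/D}\ge s-D^{-0.45}$. This gives
$$s^2+O(D^{-1/2})\ge(s^2-2D^{-0.45})(1-\eta q)+\eta q^2 .$$
Hence $q(q-s^2)=O(D^{-0.05})$, so $q\le s^2+o(1)$.

The estimation error decreases with $t$, so $\mathbb E|\hat X_1|^2\ge(a^2-o(1))D$. As $\mathbb E(\chi-\sqrt D)^2=O(1)$, the vector $\hat\xi=\mathbb E[\xi|Z]$ satisfies $\mathbb E|\hat\xi|^2\ge a^2-o(1)$. Since $|\hat\xi|\le1$, we have $|\hat\xi|\ge a-\kappa/2$ with probability at least $a\kappa/2$.

Given such a $Z$, the point $\xi$ lies in the cap of height $a-\kappa$ about $\hat\xi/|\hat\xi|$ with probability at least $\kappa/2$. So $\xi$ lies in a cap determined by $Z$ with probability at least $a\kappa^2/4$.

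Let $p_*$ be the largest fraction of $A$ in any cap of this height. If $\xi$ and $Z$ were independent, the same event would have probability at most $p_*$. By (A.1),
$$\log(1/p_*)=O\big(I(X;Z)+1\big)=O(D^{0.6}).$$
The maximizing cap gives the required center. $\square$

**Lemma C.4 (Phase II).** *Fix $\kappa\in(0,a)$. For large $D$, if $A$ is admissible and $\sigma(A)\ge2s^De^{-D^{0.55}}$, then some cap of height $a-\kappa$ holds at least an $e^{-D^{0.4}}$ fraction of $A$.*

*Proof.* Suppose not. Fix $\kappa_1>0$ sufficiently small compared with $\kappa$, and put $M_1=\lfloor e^{D^{0.4}}/2\rfloor$.

Given $u_1,\dots,u_j$ with $j<M_1$, remove from $A$ the caps of height $a-\kappa$ about these vectors. The remainder $A_j$ has measure at least $\sigma(A)/2$. By Lemma C.3, it has a $(\kappa_1,D^{0.65})$-center $u_{j+1}$. For $i\le j$, Lemma C.1(a) gives
$$a-\kappa\ge h_{A_j}(u_i)\ge a\langle u_{j+1},u_i\rangle-C\sqrt{\kappa_1}.$$
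We obtain $M_1$ centers with pairwise inner products at most $1-\kappa/(2a)$. Lemma C.2 then gives $sD^{0.65}\ge\Omega(\sqrt{D\log M_1})=\Omega(D^{0.7})$, a contradiction. $\square$

**Proof of Theorem 5.5 (Phase III).** Put $\Delta=(1-\kappa)(a/s)\sqrt{2D\log M}$. Suppose that removing any $M$ or fewer caps of height $\kappa'$ leaves measure greater than $s^De^{-\Delta}$.

By Lemma C.4, each such remainder has a $(\kappa',\Delta+D^{0.4})$-center. Choose one, remove the cap of height $\kappa'$ about it, and repeat until there are $M$ centers. By Lemma C.1(a), their pairwise inner products are at most $r=(\kappa'+C\sqrt{\kappa'})/a$. Lemma C.2 gives
$$(1-\kappa)a+o(1)\ge a\sqrt{1-r}-C\sqrt{\kappa'}.$$
This is false when $\kappa'$ is small enough. $\square$

### C.2 Proof of Theorem 5.2, Parts 1–3

Let $\mathcal T$ be the event that the vectors $\xi$ of distinct training points have inner products $O(\sqrt{\log D/D})$ in absolute value. For a suitable constant it holds w.h.p., by Lemma A.4(a). On $\mathcal T$, any $j$ of these vectors have a sum of squared norm at most $j+o(j^2)$. This has two consequences:

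- The $k$ mislabeled vectors of a cluster have mean of norm $o(1)$.
- A cap of fixed height $\kappa'$ contains at most $2/\kappa'^2$ of them.

Fix a classifier $f$ and a cluster $y$. Let $G_y$ be the set of $\xi$ such that $f$ is $\delta$-robust at $(2ye_1+\xi,y)$. Define $A_y$ in the same way with label $-y$. Points $x\in A_y$ and $z\in G_y$ are more than $2\delta$ apart, so $\langle x,z\rangle<s$. A robust interpolator has its $k$ mislabeled vectors in $A_y$ and the other $n-k$ in $G_y$. We may assume $\sigma(G_y)>0$, since otherwise $f$ interpolates with probability zero.

**Parts 1 and 2.** Let $E$ be the event that the $k$ mislabeled vectors lie in $A_y$ and obey the above bound on their mean. Suppose $\mathbb P(E)>0$, and let $\nu$ be their common marginal law given $E$. Its mean has norm $o(1)$. Superadditivity of KL against a product measure gives $k\,\mathrm{KL}(\nu\|\sigma)\le\log(1/\mathbb P(E))$.

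Let $X$ have direction $\nu$ and let $Y$ have direction uniform on $G_y$. Give each an independent length distributed as the norm of a standard Gaussian vector. Every coupling has $\mathbb E\langle X,Y\rangle\le s\,\mathbb E|X||Y|\le sD$. Also $|\langle\mathbb EX,\mathbb EY\rangle|=o(D)$. Lemma A.2 therefore gives
$$\mathbb P(E)^{1/k}\,\sigma(G_y)\le(s+o(1))^D .$$
The correctly labeled points all lie in $G_y$ with probability $\sigma(G_y)^{n-k}$. Multiplying over both clusters,
$$\mathbb P(f\text{ robustly interpolates},\ \mathcal T)\le e^{-B_0+o(ND)}\big(\sigma(G_+)\sigma(G_-)\big)^{n-2k}.\tag{C.3}$$
A union bound over $\mathcal F$ proves part 1.

For part 2, fix $\kappa_0>0$ with $e^{-\delta^2/2-\kappa_0}>1-\delta^2/2$. We have $n-2k\ge(1-2\varepsilon)N/2$. By (C.3) and a union bound, w.h.p. every robust interpolator in $\mathcal F$ has $\sigma(G_y)\ge e^{-(\delta^2/2+\kappa_0)D}$ for both $y$.

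Apply Lemma A.4(b) with a small constant $\psi$. A fresh $\xi$ satisfies $h_{G_y}(\xi)>1-\delta^2/2$ with probability $1-e^{-\Omega(D)}$. It is then within distance $\delta$ of a point of $G_y$, so it is classified correctly. $\square$

**Part 3.** Fix $c>0$, and choose $\kappa\in(0,1)$ with $(1-\kappa)^2\alpha>\beta$. Suppose $\sigma(G_y)\ge c$. Then $A_y$ is admissible.

Apply Theorem 5.5 with $M=\lfloor k/\log D\rfloor$, and let $\Delta$ be as in its proof. On $\mathcal T$, the caps contain at most $k'=\lfloor 2M/\kappa'^2\rfloor=o(k)$ mislabeled vectors. By (C.1), the probability that all $k$ lie in $A_y$, with at most $k'$ in the caps, is at most
$$2^k\big(s^De^{-\Delta}\big)^{k-k'}\big(s^De^{O(\sqrt D)}\big)^{k'}=\exp\Big(-k\Big[D\log\frac1s+(1-o(1))\Delta\Big]\Big).$$

If $\sigma(G_y)\ge c$ for both clusters, these bounds multiply. Then $f$ robustly interpolates and $\mathcal T$ holds with probability at most $\exp(-B_\beta-\Omega(N\sqrt{D\log D}))$.

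By a union bound, w.h.p. every robust interpolator in $\mathcal F$ has $\sigma(G_y)<c$ for some $y$. Its robust test error then exceeds $(1-c)/2$. Since $c$ is arbitrary, part 3 follows. $\square$

### C.3 Proof of Theorem 5.2, Part 4

Put $L=\sqrt{\log D}$ and $\lambda=\sqrt D/\log^2D$. Let $0\le t=O(L)$ satisfy $ne^{-t^2/2}\le\lambda/100$, and let $b=a+o(1)$ be deterministic.

For a mislabeled vector $\xi$, let $z_1,\dots,z_{n-k}$ be the correctly labeled vectors of its cluster. Define
$$U_\xi=\Big\{u\in\mathbb R^D:\ \big||u|^2-D\big|\le C_1\sqrt D,\ \ \big|\langle u,\xi\rangle-b\sqrt D\big|\le C_1,\ \ \max_i\langle u,z_i\rangle\le t+C_1\Big\}.$$

**Lemma C.5.** *There is $C_1$, depending only on $\alpha$, such that w.h.p. every mislabeled $\xi$ satisfies $\gamma(U_\xi)\ge(1-b^2)^{D/2}e^{-O(\sqrt D)}$.*

*Proof.* Let $u_0\sim\mathcal N(b\sqrt D\,\xi,(1-b^2-L^{-2})I)$, and put $J=\{i:\langle u_0,z_i\rangle>t\}$. Let $p_i$ be the probability over $u_0$ that $i\in J$ and $|u_0|^2\le D$.

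Given $\xi$, the $p_i$ are independent variables in $[0,1]$. By Lemma A.4(a), each has mean at most $e^{-t^2/2}$. By the Chernoff bound, $\sum_ip_i\le\lambda/10$ except with probability $e^{-\Omega(\lambda)}$. Fix a sample for which this holds for every $\xi$ and for which $\mathcal T$ holds.

Over $u_0$, w.h.p. $|u_0|^2\le D$ and $\max_i|\langle u_0,z_i\rangle|\le C_0L$, where $C_0$ depends only on $\alpha$. By Markov's inequality, $|J|\le\lambda$ with probability at least $0.9-o(1)$. Put
$$w=-2C_0L\sum_{i\in J}z_i\quad\text{if }|J|\le\lambda,\qquad w=0\quad\text{otherwise}.$$
By $\mathcal T$, we always have $|w|^2=O(\lambda L^2)$. On the events just listed:

- $\langle w,z_i\rangle=-2C_0L\,\mathbf 1\{i\in J\}+o(1)$ for every $i$;
- $\langle w,\xi\rangle=o(1)$;
- $|\langle w,u_0\rangle|=O(\lambda L^2)=o(\sqrt D)$.

Let $g\sim\gamma$ be independent, so that $\max_i|\langle g/L,z_i\rangle|=O(1)$ w.h.p. The vector $u_0+g/L$ has law $P_0=\mathcal N(b\sqrt D\,\xi,(1-b^2)I)$. Its squared norm has mean $D$ and variance $O(D)$. So for large $C_1$, the vector $u=u_0+w+g/L$ lies in $U_\xi$ with probability at least $1/2$.

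Conditioning on $u_0$ gives $\mathrm{KL}(u\|P_0)\le L^2\,\mathbb E|w|^2/2=O(\sqrt D)$. By (A.1), $P_0(U_\xi)\ge e^{-O(\sqrt D)}$. Finally, on $U_\xi$,
$$\log\frac{d\gamma}{dP_0}(u)=\frac D2\log(1-b^2)-\frac{|u|^2}2+\frac{|u-b\sqrt D\,\xi|^2}{2(1-b^2)}=\frac D2\log(1-b^2)+O(\sqrt D).\quad\square$$

**The classifier.** Let $\varphi=\arcsin\delta$, so that $s=\cos2\varphi$ and $a=\sin2\varphi$. Define the *latitude* of $x$ relative to $u$ as $\arcsin\big(\langle u,x\rangle/(|u||x|)\big)$. Moving a unit vector by at most $\delta$ changes its latitude by at most $\varphi$.

Take $C_2$ large in terms of $C_1$, and set
$$\psi=\frac{t+C_2}{\sqrt D},\qquad b=\sin(2\varphi+\psi)+\frac{C_2}{\sqrt D}.$$
Relative to any $u\in U_\xi$, the vector $\xi$ has latitude above $2\varphi+\psi$, and every $z_i$ has latitude below $\psi$.

Draw a codebook of $(1-b^2)^{-D/2}e^{O(\sqrt D)}$ independent standard Gaussian vectors, with a large enough implied constant. By Lemma C.5, it meets every $U_\xi$ w.h.p. Fix a codebook for which this holds w.h.p. over the sample.

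For any choice of $k$ codewords $u_{y,j}$ for each cluster, define
$$g_y(x)=\sin(\varphi+\psi)\,|x-2ye_1|-\max_j\Big\langle\frac{u_{y,j}}{|u_{y,j}|},\,x-2ye_1\Big\rangle,$$
$$F(x)=\max\big\{\min(x_1,g_+(x)),\ \min(-x_1,-g_-(x))\big\}.$$
Within distance $\delta$ of cluster $y$, the sign of $F$ equals that of $yg_y$. Choosing one codeword from each $U_\xi$ therefore gives $F$ the required strict sign on every closed training ball.

The logarithm of the number of choices is
$$2k\Big(-\frac D2\log(1-b^2)+O(\sqrt D)\Big)=2k\Big(D\log\frac1s+\frac as\,t\sqrt D+O(\sqrt D)\Big).$$

For the first claim of part 4, take $t^2=2\log(1+100n/\lambda)$. This equals $(2\max\{\alpha-\frac12,0\}+o(1))\log D$, so the size is at most $B_\beta$.

For the second claim, take $t^2=2\log(n\log D)=(2\alpha+o(1))\log D$. A test point is classified robustly, with strict sign, unless its latitude relative to some chosen codeword is at least $\psi$. By Lemma A.4(a), this has probability at most $ke^{-t^2/2}=o(1)$.

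The family is finite and all the sign conditions are strict. We can therefore approximate each $F$, uniformly on the ball of radius $4$, by a ReLU network with rational weights. This preserves both conclusions up to $o(1)$. $\square$

### C.4 Proof of Corollary 5.3

Choose $\max\{\alpha-\frac12,0\}<\beta<\beta'<\alpha$. Section C.3 gives a family of at most $e^{\lceil B_\beta\rceil}$ rational ReLU networks. With probability above $1-1/j$, it contains a robust interpolator with strict signs, for some integer $j\le D$ tending to infinity.

For any finite rational family, this success event is open and is defined by a first-order formula over the reals with rational coefficients. Its probability can therefore be computably approximated from below. A program given $(D,n,k,\lceil B_\beta\rceil,j)$ can search over all families of the allowed size in parallel, until it certifies one with success probability above $1-1/j$.

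These inputs take $O(\log D)$ bits. Hence every member of the family found has Kolmogorov complexity at most $B_\beta/\log2+O(\log D)$ bits, and w.h.p. so does $\hat f$. The networks of at most this complexity form a class of size at most $B_{\beta'}$, which does not depend on the sample. Since $B_{\beta'}=B_0+o(ND)$, parts 2 and 3 of Theorem 5.2 apply to this class. $\square$
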